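\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Convex Full Conformal Regions:\\ Universal Volume Optimality and the Price of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate full conformal prediction (FullCP) regions are often nonconvex, and passing to their convex hull gives up exact coverage. This note asks whether that conflict is intrinsic. Asymptotically it is not. In every dimension $d\ge2$ and at every level there is a deterministic, permutation-symmetric FullCP predictor whose regions are always convex and whose finite-sample coverage is exact. For every density, its volume is asymptotically no larger than that of any convex set with more than the nominal probability. The result follows from a general theorem that converts an arbitrary convex-valued learner into an exact convex predictor. In finite samples, however, convexity has a price. At miscoverage levels below $1/(d+1)$, every valid convex FullCP predictor based on $m$ observations exceeds the optimal volume by any prescribed factor, under some density, with probability at least $1/(2m)$. The construction given here fails with probability $O(m^{-1/2})$. Star-shaped regions escape the obstruction: an explicit common-center score gives exact regions whose volume is within a constant factor of a convex benchmark on every sample. The constructions settle existence and are not proposed as practical algorithms.
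\end{abstract}

\section{Introduction}
\label{sec:introduction}

Full conformal prediction (FullCP) ranks a candidate response among the $m$ observed responses by a symmetric score. When the scores do not tie, the accepted candidates form a region whose coverage is exactly $1-k/(m+1)$ for a chosen integer $k$ \citep{vovk2005}. In more than one dimension this exactness seems to conflict with convexity. \citet{feng2026} proved that the regions of the energy score are star-shaped, showed that they need not be convex, and observed that their convex hull contains candidates that the conformal comparison rejects. The present paper asks whether a different score could remove the conflict: can a FullCP region be exact, convex, and as small as the best convex set?

The setting is response-only, as in that work, and predictors are deterministic symmetric functions of the sample. Symmetry is the substance of the question. Split conformal prediction can learn a convex shape from one part of the data and calibrate it on the rest, but its output depends on the split.

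The difficulty is that an efficient region must be learned from observations on both sides of its boundary. A candidate moving along the boundary therefore changes the fitted shape, and with it the identity of the observation that it ties with. Each such change can create a reflex corner. Classical exact constructions avoid this by ignoring the observations inside the region. Section~\ref{sec:peelings} shows that they cannot then be efficient for all densities.

The mechanism used here is different. The fitted shape is changed in many small steps. During each step the region is allowed to accept slightly too many points, and the surplus is trimmed from one thin cap of the region. The fit is arranged so that it cannot see where a point lies within that cap, which keeps the trimmed region convex. No single cap can serve all shapes, so the role is handed from one cap to another. Three caps suffice to reach the shape proposed by any learner.

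There are three results.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.2em]
\item Theorem~\ref{thm:main} turns any convex-valued learner into an exact convex FullCP predictor. It yields asymptotically minimal volume for every density, with no smoothness, moment, or shape assumption (Corollary~\ref{cor:universal}). It also yields a uniform finite-sample volume guarantee with failure probability $O(m^{-1/2})$ (Corollary~\ref{cor:uniform}).
\item Theorem~\ref{thm:lower} shows that no valid convex FullCP predictor has failure probability below $1/(2m)$, even if failure means missing the optimal volume by an arbitrarily large factor.
\item Theorem~\ref{thm:star} gives exact star-shaped regions with a constant-factor volume guarantee that never fails. Convexity is thus provably more expensive than star-shapedness, whatever score is used.
\end{enumerate}

Exact convex regions go back to statistically equivalent blocks \citep{tukey1947,fraser1953}. Smallest tolerance regions \citep{dibucchianico2001} and depth-based spacings \citep{liliu2008} adapt their shape to the data and were given asymptotic coverage guarantees. The kernel regions of \citet{lei2013} are valid in finite samples and efficient under smoothness, but need not be convex. Distribution-free volume optimality within a class of sets was obtained by \citet{gao2025} through data splitting. Scenario optimization calibrates a parametric shape without splitting, with coverage statements that are inequalities in general \citep{lutzow2026}. None of these methods combines symmetry, exactness, convexity, and volume optimality for every density.

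Several tools are borrowed. The distance of a sample from a change in a discrete decision is used as in \citet{dworklei2009}. The lower bound removes dependence on fine coordinates by Ramsey's theorem, as \citet{alon2019} do for private learning. The star-shaped score uses exponential weights in the manner of \citet{mcsherry2007}, together with the common-center voting argument of \citet{feng2026}.

Section~\ref{sec:peelings} fixes the definitions and the elementary convex rules. Section~\ref{sec:main} proves the convexification theorem, and Section~\ref{sec:volume} applies it to volume. Sections~\ref{sec:lower} and~\ref{sec:star} separate convex from star-shaped regions. Section~\ref{sec:limitations} records limitations and Section~\ref{sec:discussion} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Exact Predictors and Convex Peelings}
\label{sec:peelings}

Throughout, $d\ge2$, $\B$ is the closed unit ball of $\R^d$, $|A|$ is Lebesgue measure, and $\xi(y)$ is the first coordinate of $y$. A sample $D$ is an unordered set of $m$ points. Write $D+t$ and $S-y$ for adding and deleting a point, and $N_D(A)$ for the number of points of $D$ in $A$. Fix $1\le k\le m$ and put
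\[
q=m+1-k.
\]
When a level $0<\varepsilon<1$ is specified, $k=\lfloor(m+1)\varepsilon\rfloor$.

A \emph{predictor} on $\Omega=\B$ or $\Omega=\R^d$ assigns a set $\Gamma(D)\subseteq\Omega$ to each sample, with $\one\{t\in\Gamma(D)\}$ jointly Borel. It is \emph{convex} if every $\Gamma(D)$ is convex. It is \emph{valid} if
\begin{equation}
\label{eq:count}
\sum_{y\in S}\one\{y\in\Gamma(S-y)\}\ge q
\end{equation}
for almost every set $S$ of $m+1$ points, and \emph{exact} if equality holds almost everywhere. By averaging, an exact predictor has coverage exactly $1-k/(m+1)$ under every exchangeable law with a joint density.

These are the FullCP predictors. A FullCP rule accepts $t$ when at least $k$ observations have a score in $D+t$ that is at least the score of $t$, and such a rule satisfies \eqref{eq:count}. Conversely, an exact predictor agrees almost everywhere with FullCP for the score $\one\{y\notin\Gamma(S-y)\}$.

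The benchmark for a law $P$ is
\[
V_P(p)=\inf\{|K|:K\text{ convex},\ P(K)\ge p\}.
\]

\paragraph{Cutting from the outside is not sufficient.}
A region obtained by cutting blocks from the outside does not change when an observation in its interior is moved to another interior point. No convex predictor with this property is efficient for every density.

Indeed, suppose that for the standard Gaussian law its content tends to $1-\varepsilon$ and its volume tends to that of the optimal ball $r\B$. Then $|\Gamma\mathbin{\triangle}r\B|\to0$ in probability. By convexity, the interior of $\Gamma$ contains $r'\B$ with probability tending to one, for each $r'<r$. Now contract the mass in $r'\B$ towards the origin. With probability tending to one the region is unchanged, so its volume still tends to $|r\B|$. Consider the convex hull of the contracted ball and a small ball just outside $r\B$. For $r'$ close to $r$ it has new probability above $1-\varepsilon$, and its volume can be made as small as desired.

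\paragraph{Sweeps and peelings.}
A \emph{sweep} is a Borel function $f:\Omega\to\R$ whose sublevel sets are convex and whose level sets are null. Nonempty closed convex sets $C_1,\ldots,C_J$ define a sweep $[C_1,\ldots,C_J]$ as follows. Put $C_{J+1}=\{0\}$, let $j(y)$ be the first index with $y\notin C_j$, and set
\[
[C_1,\ldots,C_J](y)=-j(y)+\frac{\dist(y,C_{j(y)})}{1+\dist(y,C_{j(y)})},
\]
with value $-J-1$ if there is no such index. Each nonempty strict sublevel set has the form $C_1\cap\cdots\cap C_{j-1}\cap\{\dist(\cdot,C_j)<r\}$. The set where the sweep is at most $-j$ is $C_1\cap\cdots\cap C_j$.

For a finite set $X$, let $f_r(X)$ consist of the $r$ points of $X$ with the smallest values of $f$, or of all of $X$ if it has fewer than $r$ points. A \emph{peeling} is a finite composition of maps $X\mapsto f_r(X)$ and $X\mapsto X\cap F$, with fixed sweeps $f$, fixed integers $r\ge1$, and fixed convex sets $F$. Ties in a sweep occur only on null sets and are disregarded.

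\begin{lemma}[Regions of peelings]
\label{lem:peeling}
For a peeling $\sigma$ and a sample $D$, the region $\{t:t\in\sigma(D+t)\}$ is convex, and $\sigma(D+t)-t$ is the same for all $t$ in that region.
\end{lemma}

\begin{proof}
One has $t\in f_r(X+t)$ exactly when $f(t)$ is below the $r$th smallest value of $f$ on $X$, read as $+\infty$ if $X$ has fewer than $r$ points. In that case $f_r(X+t)=f_{r-1}(X)+t$. Likewise $t$ survives intersection with $F$ exactly when $t\in F$, and the other survivors are $X\cap F$. The claim follows by induction over the composition.
\end{proof}

Any Borel rule $\Pi$ that selects $q$ points from almost every $S$ defines an exact predictor with regions $\{t:t\in\Pi(D+t)\}$. Suppose that for almost every $D$ this set agrees with a convex set up to a null set. Replace it by the set of its density points, and use the empty set for the remaining $D$. The result is an exact convex predictor, and this replacement is made without further comment.

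The last ingredient is a way to exhaust the ball from right to left by convex sets, removing only a small piece at a time.

\begin{lemma}[Exhaustion by small caps]
\label{lem:caps}
For every $0<\eta<1$ there are closed half-spaces $H_1,\ldots,H_M$ with the following properties. Put
\[
\cR_0=\B,\qquad \cR_l=\cR_{l-1}\cap H_l,\qquad R_l=\cR_{l-1}\setminus\cR_l .
\]
Then $\cR_M=\varnothing$, each $R_l$ has diameter at most $\eta$, and
\begin{equation}
\label{eq:right}
y\in R_l,\ y'\in\cR_{l-1}\quad\Longrightarrow\quad\xi(y')\le\xi(y)+\eta .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:caps}. The reflected sets $\cL_l=-\cR_l$ and $L_l=-R_l$ exhaust the ball from the left:
\begin{equation}
\label{eq:left}
y\in L_l,\ y'\in\cL_{l-1}\quad\Longrightarrow\quad\xi(y')\ge\xi(y)-\eta .
\end{equation}
Put $g=[H_1,\ldots,H_M]$. Each $\cR_l$ is a sublevel set of $g$ on $\B$, and by \eqref{eq:right}, $g(y')\le g(y)$ implies $\xi(y')\le\xi(y)+\eta$.

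\section{Exact Convexification of an Arbitrary Learner}
\label{sec:main}

Let $\Omega=\B$ and $0<\tau<1$. Two samples are \emph{$\tau$-close} if all but $\tau m$ of their points can be matched one-to-one at distance at most $\tau$. A sample is \emph{$\tau$-spread} if every slab of width $\tau$, in any direction, contains at most $q-\tau m$ of its points. A \emph{learner with slack $\tau$} is any map $\cA$ from samples to closed convex sets such that $N_D(\cA(D))\ge q+\tau m$. It need not be stable or continuous.

\begin{theorem}[Exact convexification]
\label{thm:main}
There is a constant $C=C(d,\tau)$ such that, for all $m$ and $k$ and every learner $\cA$ with slack $\tau$, there is an exact convex predictor $\Gamma$ on $\B$ with the following property. Let $D$ be i.i.d.\ from any density on $\B$. Outside an event of probability at most $C/\sqrt m$, if $D$ is $\tau$-spread, then $\Gamma(D)$ contains exactly $q-1$ points of $D$ and
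\[
\Gamma(D)\subseteq\cA(D^*)+\tau\B
\]
for some sample $D^*$ that is $\tau$-close to $D$.
\end{theorem}

Exactness and convexity hold without conditions. Only the approximation of the learner involves the exceptional event and the spread condition.

For the proof, apply Lemma~\ref{lem:caps} with $\eta=\tau/4$, so that $M\ge2$, and set
\[
b=\left\lfloor\frac{\tau m}{100M^3}\right\rfloor,
\qquad
I=\left\lceil\frac{200M^3}{\tau}\right\rceil,
\qquad
\Lambda=4I+9 .
\]
Assume that $m$ is large enough for $Ib\ge m$ and $b\ge2\Lambda$. Smaller $m$ are covered by using the peeling $g_q$ and enlarging $C$.

\subsection{Rounding the sample by count tests}

A \emph{test} $(A,r)$ asks whether $N_D(A)\ge r$. Its \emph{margin} is $N_D(A)-r$ if the answer is yes, and $r-1-N_D(A)$ otherwise. Each sample is given two rounds of tests.
\begin{enumerate}[label=(\arabic*),leftmargin=2.4em,itemsep=0.2em]
\item Apply $(L_1,b),(L_2,b),\ldots$ until the first success, at index $a$ say. A success occurs because $Mb\le m$, and
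\begin{equation}
\label{eq:few}
N_D(\B\setminus\cL_{a-1})<Mb .
\end{equation}
\item With $T_l=\cL_a\setminus\cR_l$, apply $(T_l,r)$ for every $1\le l\le M$ and every multiple $r$ of $b$ such that
\[
b\le r\le m-b,\qquad |r-k|\ge(M+1)b .
\]
\end{enumerate}
The list of answers is the \emph{type} of $D$. Let $\lambda(D)$ be the minimum of $\Lambda$ and the margins of all tests applied to $D$. The \emph{blocks} of a type are $L_a$ and the sets $\cL_a\cap R_l$. They partition $\cL_{a-1}$ into sets of diameter at most $\eta$.

\begin{lemma}[Types and margins]
\label{lem:types}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.2em]
\item Let $D$ and $D'$ differ in one point. Then $|\lambda(D)-\lambda(D')|\le1$, and if their types differ then $\lambda(D)=\lambda(D')=0$.
\item If two samples have the same type, all but $14M^2b$ points of each can be matched one-to-one within blocks. In particular, they are $\tau$-close.
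\item For every i.i.d.\ law, $\Pr\{\lambda(D)<\Lambda\}\le C(d,\tau)/\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part (i), every count changes by at most one. If the types agree, the same tests are applied and each margin changes by at most one. If they differ, the first test with different answers is applied to both samples and has margin zero for both.

For part (ii), the second-round thresholds, together with $0$ and $m$, leave gaps of length at most $(2M+5)b\le5Mb$. The two counts of each $T_l$ therefore differ by at most $5Mb$. With $T_0=\varnothing$, the counts of the block $T_l\setminus T_{l-1}=\cL_a\cap R_l$ differ by at most $10Mb$. Since $T_M=\cL_a$, inequality \eqref{eq:few} shows that the counts of $L_a$ differ by at most $6Mb$. Including the points outside $\cL_{a-1}$, at most $10M^2b+7Mb\le14M^2b$ points of either sample are unmatched.

For part (iii), the number of possible tests is bounded in terms of $d$ and $\tau$. A margin below $\Lambda$ forces a binomial count to take one of $2\Lambda$ values $s$ in $[b/2,m-b/2]$. The probability of a given value $s$ is largest at success probability $s/m$, where Stirling's formula bounds it by a constant times $b^{-1/2}$.
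\end{proof}

\subsection{Two small caps and three chains of peelings}

Call a type \emph{good} if it contains a $\tau$-spread sample. For each good type fix one such sample $D^*$ and put
\[
K=\cA(D^*)+\eta\B .
\]
Let $c$ be the first index with $N_{D^*}(\cA(D^*)\cap R_c)\ge\tau m/(2M)$. Then $R_c\subseteq K$ and
\begin{equation}
\label{eq:kept}
N_{D^*}(\cA(D^*)\cap\cR_{c-1})\ge q+\tau m/2 .
\end{equation}
Let $W$ be the closed convex hull of $L_a\cup R_c$. It lies within distance $\eta$ of a segment, and hence in a slab of width $2\eta$. This is where $d\ge2$ is used.

\begin{lemma}[Geometry of a good type]
\label{lem:good}
For a good type, $R_c\subseteq\cL_a$ and $L_a\subseteq\cR_c$. Every sample $D$ of that type satisfies:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.2em]
\item $N_D(L_a)\ge b$ and $N_D(R_c)\ge b$;
\item $N_D(K\cap\cL_{a-1}\cap\cR_{c-1})\ge q$;
\item every slab of width $2\eta$ contains fewer than $q-Mb$ points of $D$.
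\end{enumerate}
\end{lemma}

\begin{proof}
Take $y\in L_a$ and $z\in R_c$. By \eqref{eq:right} and \eqref{eq:left}, the set $\cL_{a-1}\cap\cR_{c-1}$ lies in the slab $\{\xi(y)-\eta\le\xi\le\xi(z)+\eta\}$. By \eqref{eq:few} and \eqref{eq:kept} it contains more than $q$ points of $D^*$. The slab is therefore wider than $\tau=4\eta$, so $\xi(z)-\xi(y)>2\eta$. If $z$ belonged to some $L_l$ with $l\le a$, then \eqref{eq:left} would give $\xi(y)\ge\xi(z)-\eta$. Hence $z\in\cL_a$, and symmetrically $y\in\cR_c$.

It follows that $R_c$ is a block and that $\cL_{a-1}\cap\cR_{c-1}$ is a union of blocks. Match $D$ to $D^*$ by Lemma~\ref{lem:types}(ii). Then $N_D(R_c)\ge\tau m/(2M)-14M^2b\ge b$, while $N_D(L_a)\ge b$ by the definition of $a$. Every matched point counted in \eqref{eq:kept} has its partner in $K\cap\cL_{a-1}\cap\cR_{c-1}$, which gives part (ii). Matched points in a slab of width $2\eta$ have their partners in a slab of width $\tau$. The narrower slab thus contains at most $q-\tau m+14M^2b<q-Mb$ points of $D$.
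\end{proof}

In the rest of this subsection, $S$ is a set of $m+1$ points containing a sample of the given good type. By Lemma~\ref{lem:good}(ii), each of the following peelings selects exactly $q$ points:
\begin{align*}
\pi_0(S)&=g_q(S), &
\pi_1(S)&=g_q(S\cap\cL_{a-1}),\\
\pi_2(S)&=[W]_q(S\cap\cL_{a-1}\cap\cR_{c-1}), &
\pi_3(S)&=[K,W]_q(S\cap\cR_{c-1}).
\end{align*}
The first does not depend on the type, and the last follows the learner. Stage $p=1,2,3$ joins $\pi_{p-1}$ to $\pi_p$. It consists of a chain of peelings and a trimming sweep $h$.

The chain of stage 1 has the two members $S\mapsto S$ and $S\mapsto S\cap\cL_{a-1}$, and its trimming sweep is $h=g$. Stages 2 and 3 use the following data.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Stage & domain $F$ & cap $A$ & old sweep $f$ & new sweep $f'$ & trimming sweep $h$\\
\midrule
2 & $\cL_{a-1}$ & $L_a$ & $g$ & $[\cR_{c-1},W]$ & $[\cL_a]$\\
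3 & $\cR_{c-1}$ & $R_c$ & $[\cL_{a-1},W]$ & $[K,W]$ & $[\cR_c]$\\
\bottomrule
\end{tabular}
\end{center}
In both rows $A=F\cap\{h>-1\}$. The chain is $\rho_0,\ldots,\rho_{2I}$, where
\[
\rho_{2i}(S)=f'_q\bigl(f_{q+ib}(S\cap F)\bigr),
\qquad
\rho_{2i+1}(S)=f'_{q+b}\bigl(f_{q+(i+1)b}(S\cap F)\bigr).
\]

\begin{lemma}[Properties of the chains]
\label{lem:chains}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.2em]
\item In stage $p$, applying $h_q$ to the first and last members of the chain gives $\pi_{p-1}(S)$ and $\pi_p(S)$.
\item Consecutive members of a chain select nested sets, each with at least $q$ points.
\item In stages 2 and 3, every member selects at most $q+b$ points, all in $F$, and selects every point of $S\cap A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stage 1 is immediate. In the other stages, $\rho_0(S)=f_q(S\cap F)$, and $\rho_{2I}(S)=f'_q(S\cap F)$ because $Ib\ge m$. Since $\cL_{a-1}\cap\cR_{c-1}$ contains at least $q$ points of $S$, the end of stage 2 and the beginning of stage 3 both equal $\pi_2(S)$. This proves part (i).

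If $X'$ is obtained from $X$ by adding at most $b$ points, then $f'_q(X)\subseteq f'_{q+b}(X')$. Hence $\rho_{2i}(S)\subseteq\rho_{2i+1}(S)\supseteq\rho_{2i+2}(S)$. Even members select exactly $q$ points, and odd members select at most $q+b$.

Finally, let $y\in S\cap A$. Each of the sets $F\cap\{f\le f(y)\}$ and $F\cap\{f'\le f'(y)\}$ lies in a slab of width $2\eta$. For the sweep $g$ this follows from \eqref{eq:right} and \eqref{eq:left}. For the other three sweeps, $y$ belongs to both sets in the bracket, so the sublevel set lies in $W$. By Lemma~\ref{lem:good}(iii), each of these sets contains at most $q$ points of $S$. Thus $y$ survives both operations in every member.
\end{proof}

\subsection{The selection rule}

For each good type, duplicate the first and last members of each chain and list the three chains in order. This gives $4I+10$ peelings $\sigma_0,\ldots,\sigma_\Lambda$, and each position belongs to one stage. By Lemma~\ref{lem:types}(i), the numbers $\lambda(S-y)$, $y\in S$, take either one value or two consecutive values. Define $\Pi(S)$ as follows.
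\begin{enumerate}[label=(\alph*),leftmargin=2.4em,itemsep=0.2em]
\item If the samples $S-y$ are not all of one good type, put $\Pi(S)=\pi_0(S)$.
\item If they are, and the positions $\lambda(S-y)$ straddle stages $p$ and $p+1$, put $\Pi(S)=\pi_p(S)$.
\item Otherwise all the positions lie in one stage, with trimming sweep $h$. Put
\[
E(S)=\{y\in S:y\in\sigma_{\lambda(S-y)}(S)\},
\qquad
\Pi(S)=h_q(E(S)).
\]
\end{enumerate}
In case (c), each point is first judged by a peeling chosen without it, and the surplus is then trimmed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exactness.} In case (c), $E(S)$ lies between two nested sets selected by consecutive peelings. By Lemma~\ref{lem:chains}(ii) it has at least $q$ points. Hence $\Pi(S)$ has exactly $q$ points in all three cases, and $\Gamma(D)=\{t:t\in\Pi(D+t)\}$ is exact.

\emph{Convexity at the ends of stages.} Fix $D$. If its type is not good, then $\Pi(D+t)=\pi_0(D+t)$ for every $t$. The same holds if $\lambda(D)=0$, because $\sigma_0=\sigma_1$. In both cases Lemma~\ref{lem:peeling} gives convexity.

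Suppose from now on that the type is good and $\lambda(D)\ge1$. Every sample $D-y+t$ then has the same type as $D$, and its position is within one of $\lambda(D)$. If $\lambda(D)$ is the first or last position of a stage, the duplication and Lemma~\ref{lem:chains}(i) show that $\Pi(D+t)=\pi_p(D+t)$, with one value of $p$ for all $t$. Again $\Gamma(D)$ is convex.

For all other positions, case (c) applies to every $D+t$, with one fixed stage. Let $G$ be the convex region of the peeling $\sigma_{\lambda(D)}$ at $D$. A candidate $t$ is accepted exactly when $t\in G$ and fewer than $q$ points of $E(D+t)-t$ have a smaller value of $h$. It suffices to show that these candidates form the intersection of $G$ with a sublevel set of $h$.

\emph{Convexity inside stages 2 and 3.} By Lemma~\ref{lem:chains}(iii), $E(D+t)$ has at most $q+b$ points, and it contains the at least $b$ points of $D\cap A$. At most $q$ of its points lie outside $A$, and these have the smallest values of $h$. Every $t\in G\setminus A=G\cap\{h\le-1\}$ is therefore accepted.

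Now let $t$ vary in $A$. Each tested set, namely $L_l$ with $l\le a$ or $T_l$, either contains $A$ or is disjoint from it. For $A=R_c$ this uses $R_c\subseteq\cL_a$. Consequently $\lambda(D-y+t)$ does not depend on $t\in A$. Every peeling $\sigma_j$ of the stage selects $t$, so by Lemma~\ref{lem:peeling} the set $\sigma_j(D+t)-t$ does not depend on $t\in A$ either. Thus $E(D+t)-t$ is constant on $A$, and a candidate in $A$ is accepted exactly when $h(t)$ is below a fixed threshold. This is the required form.

\emph{Convexity inside stage 1.} Here $h=g$. Let $n(t)$ be the number of points of $D$ with a smaller value of $g$ than $t$. The set $E(D+t)$ contains $D\cap\cL_{a-1}$, so by \eqref{eq:few} it omits fewer than $Mb$ points of $D$. A candidate $t\in G$ is therefore accepted if $n(t)<q$ and rejected if $n(t)\ge q+Mb$. The role of the cap is played by the remaining window
\[
A=\{t:q\le n(t)<q+Mb\}.
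\]
The peelings of this stage are intersections with fixed sets. It is thus enough to prove that $\lambda(D-y+t)$ does not depend on $t\in A$, since acceptance in $G\cap A$ is then decided by a fixed threshold on $g$.

First, $n(z)\ge q$ implies $z\in\cL_a$. Otherwise $z\in L_l$ with $l\le a$, and by \eqref{eq:right} and \eqref{eq:left} every point of $\cL_{a-1}$ with a smaller value of $g$ has first coordinate within $\eta$ of $\xi(z)$. Lemma~\ref{lem:good}(iii) and \eqref{eq:few} would then give $n(z)<q$. In particular, the sets tested in the first round are disjoint from $A$.

Next suppose that $T_l$ contains some but not all points of $A$. Then $A$ meets both the sublevel set $\cR_l$ and its complement, so $q\le N_D(\cR_l)<q+Mb$. Every $z\in D\setminus\cR_l$ has $n(z)\ge q$ and so lies in $\cL_a$. Hence
\[
N_D(T_l)=m-N_D(\cR_l)\in[k-Mb,\,k-1].
\]
All thresholds satisfy $|r-k|\ge(M+1)b$. The tests on this $T_l$ therefore have margin at least $b-1\ge\Lambda$ for every $D-y+t$, and they do not affect $\lambda$. The counts in all other tests are constant for $t\in A$. This completes the proof of convexity.

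\emph{Approximation.} By Lemma~\ref{lem:types}(iii), $\lambda(D)=\Lambda$ outside an event of probability at most $C/\sqrt m$. If $D$ is also $\tau$-spread, its type is good and $\Gamma(D)$ is the region of $\pi_3$. This region is the part of $\cR_{c-1}$ where $[K,W]$ is below its $q$th smallest value on $D\cap\cR_{c-1}$. It almost surely contains exactly $q-1$ points of $D$, and by Lemma~\ref{lem:good}(ii) it lies in $K\subseteq\cA(D^*)+\tau\B$. Finally, $D^*$ is $\tau$-close to $D$ by Lemma~\ref{lem:types}(ii).
\end{proof}

The learner is arbitrary. For example, $\cA(D)$ may be the smallest sublevel set of $t\mapsto\sum_{y\in D}\|t-y\|^\beta$, with $\beta\ge1$, that contains at least $q+\tau m$ observations. Theorem~\ref{thm:main} then gives an exact and convex counterpart of the power-distance regions of \citet{feng2026}.

\section{Universal Volume Optimality}
\label{sec:volume}

Let $\cA(D)$ be a convex hull of smallest volume among those spanned by $\lceil q+\tau m\rceil$ points of $D$. Suppose that the conclusion of Theorem~\ref{thm:main} holds at $D$, and that a convex set $K_0\subseteq\B$ contains at least $q+2\tau m$ points of $D$. Then $K_0+\tau\B$ contains at least $q+\tau m$ points of $D^*$, so $|\cA(D^*)|\le|K_0+\tau\B|$. Two applications of Steiner's formula give
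\begin{equation}
\label{eq:steiner}
|\Gamma(D)|\le|K_0|+C_d\,\tau .
\end{equation}

For $0<\delta<1-\varepsilon$, let $\cP_\delta$ be the class of laws on $\B$ that have a density and satisfy $V_P(1-\varepsilon-\delta)\ge\delta$. This condition only keeps the optimal volume away from zero. The densities may be unbounded and multimodal.

\begin{corollary}[Uniform finite-sample volume guarantee]
\label{cor:uniform}
Let $0<\zeta<\varepsilon<1$. There are exact convex predictors on $\B$ and a constant $C=C(d,\varepsilon,\delta,\zeta)$ such that
\[
\sup_{P\in\cP_\delta}\Pr\bigl\{|\Gamma(D)|>(1+\zeta)V_P(1-\varepsilon+\zeta)\bigr\}\le\frac C{\sqrt m}.
\]
\end{corollary}

\begin{proof}
It suffices to treat large $m$. Choose $\tau<\min\{\delta/2,\zeta/4\}$ so small that $C_d\tau\le\zeta\delta/2$ and every slab of width $\tau$ meets $\B$ in volume less than $\delta$. Each such slab has probability less than $1-\varepsilon-\delta$. Slabs form a Vapnik--Chervonenkis class, so $D$ is $\tau$-spread except with probability exponentially small in $m$, uniformly in $P$.

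Choose a convex $K_0\subseteq\B$ with $P(K_0)\ge1-\varepsilon+\zeta$ and $|K_0|\le V_P(1-\varepsilon+\zeta)+\zeta\delta/2$. By Hoeffding's inequality it contains at least $q+2\tau m$ observations, except with exponentially small probability. Now apply Theorem~\ref{thm:main} and \eqref{eq:steiner}, and use $V_P(1-\varepsilon+\zeta)\ge\delta$.
\end{proof}

\begin{corollary}[Exact convex regions of asymptotically minimal volume]
\label{cor:universal}
For every $d\ge2$ and $0<\varepsilon<1$ there is a sequence of exact convex predictors $\Gamma_m$ on $\R^d$ such that, for every law $P$ with a density, $P(\Gamma_m(D))\to1-\varepsilon$ in probability and
\[
\Pr\bigl\{|\Gamma_m(D)|>V_P(1-\varepsilon+\zeta)+\zeta\bigr\}\longrightarrow0
\qquad\text{for every }0<\zeta<\varepsilon .
\]
In particular, $|\Gamma_m(D)|\to V_P(1-\varepsilon)$ in probability whenever $V_P$ is continuous at $1-\varepsilon$.
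\end{corollary}

\begin{proof}
Fix an integer $j\ge2$, put $\tau=j^{-d-1}$, and let $n=N_D(j\B)$. If $(1-\tau)n\ge q$, use the \emph{inner rule}. This is the predictor of Theorem~\ref{thm:main} for the minimum-volume learner, rescaled to $j\B$ and applied to $D\cap j\B$, with sample size $n$ and the same $q$. Otherwise use the \emph{radial rule}, the peeling that keeps the $q$ points nearest the origin. All regions are convex.

To check exactness, let $S$ have $n'$ points in $j\B$. If $(1-\tau)(n'-1)\ge q$, every point is judged by an inner rule. Exactly $q$ points in $j\B$ are accepted and none outside. Otherwise the points in $j\B$ are judged by the radial rule. A point outside $j\B$ is judged by an inner rule only if $n'\ge q$, and then both rules reject it. So the accepted points are the $q$ points chosen by the radial rule.

Conditionally on $n$, the points in $j\B$ are i.i.d., and the exceptional event of Theorem~\ref{thm:main} has probability at most $C(d,\tau)/\sqrt q$. Let $j=j_m\to\infty$ so slowly that this bound tends to zero.

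Fix $P$ with a density. Then $n/m\to1$ in probability, and the probability of a slab of width $j\tau\to0$ tends to zero uniformly over slabs. For a law with a density, empirical frequencies converge uniformly over all convex sets \citep{rao1962}. Hence, with probability tending to one, the inner rule is used, the rescaled sample is $\tau$-spread, and $\Gamma_m(D)$ contains $q-1$ observations. The same uniform convergence gives $P(\Gamma_m(D))\to1-\varepsilon$.

A convex set $K_0$ of finite volume with $P(K_0)\ge1-\varepsilon+\zeta$ is bounded. It eventually lies in $j\B$, and with probability tending to one it contains at least $q+2\tau n$ observations. After rescaling, \eqref{eq:steiner} gives $|\Gamma_m(D)|\le|K_0|+C_d/j$. The last assertion follows because $|\Gamma_m(D)|\ge V_P(P(\Gamma_m(D)))$.
\end{proof}

\section{Why Convexity Has a Price}
\label{sec:lower}

The failure probability in Corollary~\ref{cor:uniform} is only polynomially small. With a data split it would be exponentially small: one half can select a set from a finite net of convex sets, and the other half can calibrate the distance to it. The next theorem shows that no symmetric convex predictor can match this, even if it is allowed to overcover and to lose an arbitrary constant factor in volume.

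\begin{theorem}[Polynomial failure probability is unavoidable]
\label{thm:lower}
Let $\varepsilon<1/(d+1)$, $0<\zeta<\varepsilon/2$, and $\kappa\ge1$. There is $\delta>0$ such that, for all large $m$, every valid convex predictor on $\B$ satisfies
\[
\sup_{P\in\cP_\delta}\Pr\bigl\{|\Gamma(D)|>\kappa\,V_P(1-\varepsilon+\zeta)\bigr\}\ge\frac1{2m}.
\]
\end{theorem}

A predictor could use the fine coordinates of the observations as a substitute for a random split. The following lemma, proved in Appendix~\ref{app:ramsey}, supplies densities under which this does not help. Given finitely many disjoint open balls $B_i\subseteq\B$, let
\[
O(D)=\{i:|\Gamma(D)\cap B_i|=0\}
\]
record the balls omitted by the region. A \emph{count vector} $x$ specifies a number $x_i$ of points in each ball, and $\one_i$ denotes a unit count vector.

\begin{lemma}[Reduction to counts]
\label{lem:ramsey}
For every valid predictor there are laws $P_i$ with densities on $B_i$, and index sets $O(x)$ for the count vectors with total $m$, such that:
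\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.2em]
\item if $D$ consists of $x_i$ independent draws from each $P_i$, then $O(D)=O(x)$ with probability at least $0.9$;
\item if $x$ has total $m+1$, then the sum of $x_i$ over all $i$ with $x_i\ge1$ and $i\in O(x-\one_i)$ is at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $w=1/(7\kappa)$ and $v=2^{-d}/d!$. Take $d$ \emph{core} balls centered at
\[
0,\qquad w(e_1+e_2),\qquad e_3/2,\ \ldots,\ e_d/2,
\]
and two \emph{arm} balls $B_+$ and $B_-$ centered at $e_1/2$ and $e_2/2$. The core centers and either arm center span a simplex of volume $2wv$, while the hull of all the centers has volume at least $v$. For a sufficiently small common radius, the following statements hold.
\begin{itemize}[leftmargin=2em,itemsep=0.1em]
\item A convex set that meets all $d+2$ balls has volume at least $v/2$.
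\item A convex set that meets all core balls and one arm has volume at least $wv$.
\item The hull of the core balls and one arm has volume at most $3wv$.
\end{itemize}

Choose $s$ with $\varepsilon<s<\min\{2(\varepsilon-\zeta),1-d\varepsilon\}$. For $0\le u\le1$, let $P^u$ be the mixture of the laws of Lemma~\ref{lem:ramsey} with weight $(1-s)/d>\varepsilon$ on each core ball, weight $us$ on $B_+$, and weight $(1-u)s$ on $B_-$. Take $0<\delta\le wv$ with $\varepsilon+\delta<\min\{s,(1-s)/d\}$. A set of probability at least $1-\varepsilon-\delta$ meets every core ball and one arm, so $P^u\in\cP_\delta$. The lighter arm has probability at most $s/2<\varepsilon-\zeta$, so
\[
\kappa\,V_{P^u}(1-\varepsilon+\zeta)\le3\kappa wv<v/2 .
\]
The predictor therefore fails whenever $O(D)=\varnothing$.

Fix core counts that are each at least $k$ and leave $n\ge k$ points for the arms. For $0\le j\le n$, let $x^j$ be the count vector with these core counts, $j$ points in $B_+$, and $n-j$ points in $B_-$. By Lemma~\ref{lem:ramsey}(ii), no ball holding at least $k$ points belongs to $O(x^j)$, since adding one point to that ball would give a sum of at least $k+1$. Thus each $O(x^j)$ is a subset of $\{+,-\}$, with $-\notin O(x^0)$ and $+\notin O(x^n)$.

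Moreover, $+\in O(x^j)$ and $-\in O(x^{j+1})$ cannot both hold. If they did, the vector $x^j+\one_+=x^{j+1}+\one_-$ would give a sum of at least $n+1>k$. If every $O(x^j)$ were nonempty, induction on $j$ would now give $+\in O(x^j)$ for all $j$, which is false at $j=n$. Hence $O(x^j)=\varnothing$ for some $j$.

Let $u$ be uniform on $[0,1]$ and draw $D$ from $P^u$. For large $m$ the core counts satisfy the conditions above with probability at least $0.9$. They are independent of $u$, and given them the number of points in $B_+$ is uniform on $\{0,\ldots,n\}$. By Lemma~\ref{lem:ramsey}(i),
\[
\Pr\{O(D)=\varnothing\}\ge\frac{0.81}{m+1}\ge\frac1{2m}.
\]
The same bound therefore holds for some fixed $u$.
\end{proof}

The proof identifies the cause. A symmetric predictor cannot switch directly from one thin region to another, because at the switch it would reject both arms. It must pass through a region that meets both, and convexity makes that region large. A star-shaped region can instead contain the two thin regions without filling the space between them.

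\section{Common-Center Regions with a Guarantee on Every Sample}
\label{sec:star}

A \emph{centerpoint} of $D$ is a point $z$ such that every closed half-space containing $z$ contains at least $m/(d+1)$ observations. Every sample has one \citep{rado1946}.

\begin{theorem}[Exact star-shaped regions with a deterministic volume bound]
\label{thm:star}
Let $0<\zeta<\varepsilon<1/(d+1)$ and $\tau>0$. For all large $m$ there is an exact FullCP predictor on $\B$ such that, for every sample $D$:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.2em]
\item $\Gamma(D)$ is star-shaped about every centerpoint of $D$;
\item $|\Gamma(D)|\le(2\varepsilon/\zeta)(|K_0|+\tau)$ for every convex $K_0\subseteq\B$ with $N_D(K_0)\ge(1-\varepsilon+\zeta)m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose closed convex sets $K_1,\ldots,K_J$, in order of nondecreasing volume, such that every convex $K_0\subseteq\B$ lies in one of them with volume at most $|K_0|+\tau$. Convex hulls of unions of cubes from a fine grid will do. Let $\theta>0$ be small in terms of $\varepsilon$ and $\zeta$. Define a measure $\mu$ on closed convex sets by giving mass $\theta^a$ to $K_a$ and spreading mass $\theta^{J+1}$ uniformly over the half-spaces $\{y:u^\top y\le s\}$ with $\|u\|=1$ and $|s|\le1$. With $q'=\lceil(1-\varepsilon+\zeta)m\rceil$, put
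\[
w(r)=\one\{r\ge q\}\,e^{\theta\min\{r,q'\}},
\qquad
\phi_S(y)=\int w(N_S(K))\,\one\{y\in K\}\,d\mu(K).
\]
Use FullCP with the score $-\phi_S$.

\emph{Common center.} Let $S=D+t$ and $y\in D$. Only sets containing exactly one of $t$ and $y$ contribute to the score difference. Hence
\[
\phi_S(t)-\phi_S(y)=G_y(t)-G_y(y),
\qquad
G_y(t)=\int w(N_{D-y}(K)+1)\,\one\{t\in K\}\,d\mu(K).
\]
A set with positive weight in $G_y$ omits at most $k$ points of $D$, and $k<m/(d+1)$ for large $m$. By separation it contains every centerpoint $z$. Thus $G_y$ is nonincreasing along rays from $z$, and so is the number of $y\in D$ with $G_y(t)\ge G_y(y)$. This number equals $m$ at $t=z$, which proves part (i).

\emph{Exactness.} Let $Z$ be the intersection of all closed half-spaces containing at least $q-1$ points of $D-y$. It contains $z$. Suppose that $t\notin Z$ and that $t'\ne t$ lies on the segment from $z$ to $t$. Some half-space with at least $q-1$ points of $D-y$ excludes $t$. After translating its boundary towards $t$ and perturbing it, one obtains a set of such half-spaces of positive measure that contain $t'$ but not $t$. Hence $G_y(t')>G_y(t)$, and the level sets of $G_y$ are null outside $Z$.

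Consequently, for almost every $S$, two points $t,y\in S$ with equal scores both lie in the set $Z$ formed from $S-t-y$. A closed convex set that contains $q$ points of $S$ then contains both. Otherwise it would contain $q-1$ points of $S-t-y$, and hence all of $Z$. Tied points therefore attain the maximum of $\phi_S$. There are at most $q$ of them, because some half-space contains exactly $q$ points of $S$. So the $q$th and $(q+1)$st largest values of $\phi_S$ on $S$ differ, and exactly $q$ points are accepted.

\emph{Volume.} Take $K_a\supseteq K_0$ with $|K_a|\le|K_0|+\tau$. Call a set \emph{regular} if it is one of $K_1,\ldots,K_a$ and contains at least $q'-\theta m$ points of $D$. For small $\theta$ and large $m$, this number is at least $q$.

Let $\nu_S$ be the probability measure proportional to $w(N_S(K))\,d\mu(K)$. Its normalizing constant is at least $\theta^ae^{\theta q'}$. For large $m$, therefore,
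\[
\nu_S(\text{not regular})\le\frac{\theta}{1-\theta}+\theta^{-J}e^{\theta-\theta^2m}\le2\theta .
\]
The function $\psi(y)=\nu_S\{K:y\in K\}$ is a positive multiple of $\phi_S$, and
\[
\sum_{y\in S}(1-\psi(y))\le(m+1-q'+\theta m)+2\theta(m+1)\le(\varepsilon-\zeta+4\theta)(m+1).
\]
If $t$ is accepted, at least $k+1>\varepsilon(m+1)$ points of $S$ have $\psi\le\psi(t)$. It follows that $\psi(t)\ge(\zeta-4\theta)/\varepsilon$.

Let $\nu$ be the probability measure on regular sets proportional to $w(N_D(K))\,d\mu(K)$. It does not depend on $t$, and $\nu_S\le e^\theta\nu$ on regular sets. For small $\theta$, every accepted $t$ satisfies
\[
\nu\{K:t\in K\}\ge e^{-\theta}\left(\frac{\zeta-4\theta}{\varepsilon}-2\theta\right)\ge\frac{\zeta}{2\varepsilon}.
\]
The left side has integral at most $|K_a|$ over $t$. Markov's inequality gives part (ii).
\end{proof}

Apply Theorem~\ref{thm:star} with $3\zeta/4$ in place of $\zeta$ and with $\tau=\delta/16$. Hoeffding's inequality for one nearly optimal convex set gives
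\[
\sup_{P\in\cP_\delta}\Pr\left\{|\Gamma(D)|>\frac{3\varepsilon}{\zeta}\,V_P(1-\varepsilon+\zeta)\right\}\le e^{-\zeta^2m/8}
\]
for every $\delta$ and all large $m$. The factor $3\varepsilon/\zeta$ does not depend on $\delta$ or on the dimension. For $\zeta<\varepsilon/2$, Theorem~\ref{thm:lower} with $\kappa=3\varepsilon/\zeta$ provides a $\delta$ for which the same supremum is at least $1/(2m)$ for every valid convex predictor.

\section{Computational Scope and Limitations}
\label{sec:limitations}

The constants in Theorem~\ref{thm:main} grow at least exponentially with the dimension, and the rule stores one representative sample for each good type. Theorem~\ref{thm:star} likewise uses a net of convex sets. Neither construction is offered as an efficient algorithm. Each is built for one level $\varepsilon$, and neither nestedness across levels nor equivariance under changes of coordinates is claimed. Exactness refers to marginal coverage under absolutely continuous exchangeable laws.

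For convex predictors, the optimal failure probability is shown to lie between the orders $m^{-1}$ and $m^{-1/2}$. The exact exponent is not determined. The separation from star-shaped regions is proved only for $\varepsilon<1/(d+1)$, and the factor in Theorem~\ref{thm:star} is not claimed to be optimal.

Theorem~\ref{thm:main} relies on the freedom to cut a cap from a convex set. It does not produce exact predictors with values in a rigid family such as ellipsoids. Whether such predictors can be efficient within their family for every density is left open.

\section{Discussion}
\label{sec:discussion}

Nonconvexity of multivariate FullCP regions is not forced by exact calibration. A symmetric procedure can learn its shape from the sample, keep every region convex, and attain the conformal coverage level exactly. In the limit it loses nothing against the best convex set, whatever the density.

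The cost of convexity appears on the rare samples at which the preferred shape changes. Every valid convex predictor must produce some large regions there, while a star-shaped predictor need not. This gives a reason, independent of any particular score, for retaining star-shaped regions when a volume guarantee is wanted on every sample.

\appendix

\section{Proof of the Small-Cap Lemma}
\label{app:caps}

Let $o=-\varrho e_1$, with $\varrho\ge3$ so large that
\[
0\le\|y-o\|-\varrho-\xi(y)\le\eta/2\qquad(y\in\B).
\]
Choose $0<\gamma\le\eta/4$ with $4\sqrt{(\varrho+1)\gamma}\le\eta$. Suppose that the set remaining after the cuts made so far lies in the ball of radius $r$ about $o$, where $\varrho-1\le r\le\varrho+1$. Initially this holds with $r=\varrho+1$.

The compact shell $\{r-\gamma\le\|y-o\|\le r\}$ is covered by finitely many open half-spaces $\{y:u^\top(y-o)>r-2\gamma\}$ with $\|u\|=1$. Remove these in turn, and let their complements be the next half-spaces $H_l$. Each removed piece lies in a cap of height $2\gamma$ of a ball of radius $r$, so its diameter is at most $4\sqrt{r\gamma}\le\eta$.

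If $y$ is in the removed piece and $y'$ is in the set from which it is removed, then $\|y'-o\|\le r<\|y-o\|+2\gamma$. Hence
\[
\xi(y')\le\|y'-o\|-\varrho\le\xi(y)+\eta/2+2\gamma\le\xi(y)+\eta .
\]
After these cuts, the remaining set lies in the ball of radius $r-\gamma$ about $o$. Repeat until the radius is below $\varrho-1$. The remaining set is then empty, which proves Lemma~\ref{lem:caps}.

\section{Proof of the Reduction to Counts}
\label{app:ramsey}

Draw an infinite sequence of independent uniform points from each ball $B_i$. With probability one, the following statements hold simultaneously for all finite subsets of the points drawn.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em,itemsep=0.2em]
\item Every set of $m+1$ points satisfies \eqref{eq:count}.
\item If $D$ is a set of $m$ points and $i\in O(D)$, then no other point drawn from $B_i$ lies in $\Gamma(D)$.
\item Every $m$-tuple of distinct points is a Lebesgue density point of the level set of $O$ that contains it.
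\end{enumerate}
Statement (a) is validity. Statement (b) holds because the other point is independent of $D$ and $\Gamma(D)\cap B_i$ is null. Statement (c) is the Lebesgue density theorem for the measurable, finite-valued map $O$. Fix sequences with these properties.

The product Ramsey theorem \citep{graham1990} states the following. If the $m$-subsets of a disjoint union of finitely many infinite sets are finitely colored, then for every $Q$ one can choose $Q$ elements from each set so that the color of an $m$-subset of the chosen elements depends only on its count vector. Apply this to the coloring $O$ with $Q=100m^2$, and write $O(x)$ for the common color of the subsets with count vector $x$.

For part (ii) of Lemma~\ref{lem:ramsey}, take a set $S$ of chosen points with count vector $x$. If $y\in S\cap B_i$ and $i\in O(x-\one_i)$, then $y\notin\Gamma(S-y)$ by (b). By (a), there are at most $k$ such points.

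For part (i), let $P_i$ be uniform on $Q$ disjoint cubes in $B_i$, with a common small side length, centered at the chosen points. The $m$ draws fall in distinct cubes with probability at least $0.99$. Given the cubes, the sample is uniform on a cube of $\R^{dm}$ centered at a tuple of color $O(x)$. There are finitely many such tuples. By (c), a sufficiently small side length makes the conditional probability of $O(D)=O(x)$ at least $0.99$ for all of them. This proves the lemma.

\end{document}
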